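# How Long Must a Traffic Engineer Wait?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under dual congestion control, users choose their rates from link prices that track marginal costs with a lag. A traffic engineer who changes the routing thus exposes users to prices formed under the old routing, and the rates jump. We ask how long the engineer must wait between updates for the network to reach the social optimum. We consider marginal costs that are polynomials of degree at most $d$ with nonnegative coefficients, and utilities with $-xU''(x)/U'(x)\ge1$. For this class, the worst-case waiting time is $\ln d+O(1)$ time constants of the price dynamics. A wait of $\ln(d+1)+8$ suffices in every network, starting from the marginal costs of any positive loads. Conversely, for each $\alpha\ge1$ and all large $d$, five $\alpha$-fair users with prescribed path sets can oscillate forever under updates of period $\ln d-C_\alpha$. In particular, the published claim that this algorithm converges under arbitrary update times is false.

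## I. INTRODUCTION

An operator performs traffic engineering by measuring the offered traffic and installing the split ratios that carry it at least cost. Users then adjust their rates through congestion control, and the procedure repeats. Recent systems aim to make this loop much faster [1], [2], so that an update may arrive before the previous one has been absorbed. Our focus is on *the shortest waiting time between updates that is safe in every network*.

On the congestion control side, network utility maximization was first analyzed mainly for fixed routes [3], [4]. Routing on shortest paths with respect to congestion prices can be unstable [5], and three timescale separations for such routing are compared in [6]. Stability results are available when traffic is shifted between paths gradually [7], [8]. An engineer who fully re-optimizes is studied in [9], where congestion control settles between updates.

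The closest work is that of Lim and Tang [10], whose model we use. They prove social optimality under complete timescale separation, and they introduce a dual algorithm in which each price relaxes toward the marginal cost of its link. Their Theorems 9 and 10 assert that this algorithm converges whatever the update times. The argument overlooks the jump in the rates at an update, and the assertion fails. To our knowledge, no finite waiting time has been proved sufficient for this model.

In control theory, a minimum time between switches is called a dwell time [11], [12]. The standard bounds assume modes with a common equilibrium and comparable Lyapunov functions. Here every routing has its own equilibrium, and the routing is selected from the state. In selfish routing, stale information is treated in [13], with a bound that depends on path lengths and latency slopes. We seek a bound that, like the price of anarchy [14], depends only on the class of cost functions.

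We give the model and our assumptions in Section II. Section III shows on two links that arbitrary update times are unsafe. In Section IV, we bound the transient caused by one update. In Section V, we use this bound to prove that a wait of $\ln(d+1)+8$ suffices for marginal costs of degree at most $d$. Section VI shows that this is optimal up to an additive constant, even for periodic updates. Section VII concludes.

## II. MODEL FORMULATION

Superscript $i$ refers to a user and subscript $l$ to a link. Each of $N$ users has a prescribed finite set of paths. The link-path incidence matrix $H$ is a 0-1 matrix with no zero column. Links of zero cost are omitted from $H$. By using them as connectors, any such matrix can be realized on a directed graph.

A split matrix $Q\in\mathcal Q$ gives each user a probability distribution over its paths. With $R=HQ$ and rates $x$, the link loads are $f=Rx$. The social value is

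$$S(x,Q)=\sum_iU^i(x^i)-\sum_l\Phi_l(f_l).$$

We fix an integer $d\ge1$ and make two assumptions.

**(A1)** For each link, $\Phi_l(0)=0$, and the marginal cost $g_l=\Phi_l'$ is a nonzero polynomial of degree at most $d$ with nonnegative coefficients.

**(A2)** Each $U^i$ is twice continuously differentiable on $(0,\infty)$, with $(U^i)'>0$ and $-x(U^i)''(x)/(U^i)'(x)\ge1$.

The degree $d$ measures how sharply a cost such as $g_l(f)=(f/c_l)^d$ imitates a capacity constraint. Assumption (A2) covers all weighted $\alpha$-fair utilities with $\alpha\ge1$ [15], including proportional fairness. It says that $x(U^i)'(x)$ is nonincreasing. Hence the demand function $X^i$, the inverse of $(U^i)'$, is defined and decreasing on $(0,\infty)$, and $pX^i(p)$ is nondecreasing.

We have $U^i(x)\le U^i(1)+(U^i)'(1)\ln x$, and the total cost grows at least linearly. So every superlevel set of $S$ is a compact subset of $(0,\infty)^N\times\mathcal Q$, and $S$ attains its maximum $\bar S$. The optimal rate vector $\bar x$ is unique, because the problem is concave in the path flows and the utilities are strictly concave.

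All users run the dual algorithm of [10, Section V]:

$$p=R^T\phi,\qquad x^i=X^i(p^i),\qquad \dot\phi_l=g_l(f_l)-\phi_l. \tag{1}$$

The unit of time is thus the time constant of the prices. The engineer acts at times $0=t_1<t_2<\cdots$ tending to infinity. At $t_m$ it measures $y_m=x(t_m^-)$ and instantly installs

$$Q_m\in\arg\min_{Q\in\mathcal Q}\ \sum_l\Phi_l\big((HQy_m)_l\big). \tag{2}$$

An *initial state* consists of the split $Q_0$ and the prices in force just before $t_1$. We require that $\phi_l(0)=g_l(v_l)$ for some numbers $v_l>0$, which need not be related to the actual loads. Since $\phi_l(t)\ge e^{-t}\phi_l(0)$, the rates stay finite and the solution exists for all time.

The process *converges* if $x(t)\to\bar x$ and $S(x(t),Q(t))\to\bar S$. We call $\tau\ge0$ *safe* if the process converges whenever all gaps $t_{m+1}-t_m$ are at least $\tau$. This must hold for every network satisfying (A1) and (A2), every initial state, and every choice of minimizers in (2). Let $\tau^*(d)$ be the infimum of the safe values.

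## III. UPDATES AT ARBITRARY TIMES

The social value cannot decrease between updates, and (2) cannot decrease it if the rates are held fixed. However, changing $R$ in (1) changes $p$, and hence $x$, at the same instant. This jump can undo all the progress made.

**Example 1.** (Capacity reserved for a burst) One user with $U(x)=\frac14\ln x$ has two parallel links, with $g_1(f)=f^2$ and $g_2(f)=1$. Given a measured rate $y$, the engineer plans a load of $\min\{1,y\}$ on link 1. Suppose that $y\le1$ and $\phi_1\le1/20$ just before an update.

The update moves all traffic to link 1, and the rate jumps to $1/(4\phi_1)$. Then $\frac{d}{dt}\phi_1^3\le3/16$. After a time $1/250$ we have $\phi_1^3\le7/8000$, so $\phi_1\le1/10$ and the rate is at least $5/2$.

If the engineer updates now, it puts a fraction of at most $2/5$ on link 1. From then on $p\ge3/5$, $x\le5/12$ and $f_1\le1/6$. After any further time of at least 2,

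$$\phi_1\le\tfrac1{36}+\tfrac1{10}e^{-2}<\tfrac1{20},$$

and we are back in the starting situation. The measured rate alternates forever between values at least $5/2$ and at most $5/12$.

**Remark.** Example 1 contradicts [10, Theorem 9], and hence also [10, Theorem 10]. It does not bear on the primal algorithm, whose rates are continuous. Every second gap may be arbitrarily long, so a bound on the average gap in the sense of [12] would not restore convergence.

## IV. PRICE DYNAMICS BETWEEN UPDATES

Replace each link by a series of links, one for each monomial of $g_l$, and divide its initial price accordingly. This changes neither the rates nor problem (2). In this section and the next, we may therefore assume that

$$g_l(f)=a_lf^{k_l},\qquad a_l>0,\quad 0\le k_l\le d.$$

If $k_l\ge1$, define $v_l(t)$ by $\phi_l(t)=g_l(v_l(t))$. This is the load that the current price reflects. If $k_l=0$, the price is constant and we set $v_l=1$.

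We compare load vectors through the Bregman divergence $D=\sum_lD_l$ and a pseudometric $\rho$ of Hellinger type:

$$D_l(u,v)=\Phi_l(u_l)-\Phi_l(v_l)-g_l(v_l)(u_l-v_l),$$

$$\rho(u,v)^2=\sum_{l:\,k_l\ge1}\rho_l(u,v)^2,\qquad \rho_l(u,v)=\left|\sqrt{\Phi_l(u_l)}-\sqrt{\Phi_l(v_l)}\right|.$$

Note that $D_l=0$ when $k_l=0$, and that $\rho$ satisfies the triangle inequality.

**Lemma 1.** *If $k_l\ge1$, then $\rho_l^2\le D_l\le(k_l+1)\rho_l^2$ and*

$$v_l\left(\sqrt{g_l(u_l)}-\sqrt{g_l(v_l)}\right)^2\le(k_l+1)\rho_l^2.$$

*Proof:* Drop the subscript. By homogeneity and continuity, we may take $a=v=1$. With $s=u^{(k+1)/2}$,

$$\rho^2=\frac{(s-1)^2}{k+1},\qquad D=\frac{s^2-1}{k+1}-(u-1).$$

Concavity gives $u-1\le2(s-1)/(k+1)$, so $D\ge\rho^2$. Since $u^k+u\ge2s$, we have $D\le(u^k-1)(u-1)\le(s-1)^2$. Finally, $|u^{k/2}-1|\le|s-1|$. ■

For the rest of the section, fix $Q$ and let time 0 be the moment it is installed. Let $\hat x$ maximize $S(\cdot,Q)$, and put $\hat f=R\hat x$, $\hat\phi=g(\hat f)$ and $\hat p=R^T\hat\phi$. Then $\hat x^i=X^i(\hat p^i)$. The triangle inequality for the Euclidean norm with weights $R_{li}$, followed by Lemma 1, gives

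$$\sum_i\hat x^i\left(\sqrt{p^i}-\sqrt{\hat p^i}\right)^2\le\sum_l\hat f_l\left(\sqrt{\phi_l}-\sqrt{\hat\phi_l}\right)^2\le(d+1)\,\rho(v,\hat f)^2. \tag{3}$$

Define the *lag* $\Gamma$ and the *dual error* $E$ by

$$\Gamma=D(f,v),\qquad E=D(\hat f,v)+\sum_iE^i,\qquad E^i=\int_{\hat p^i}^{p^i}\big(\hat x^i-X^i(s)\big)\,ds.$$

With $Q$ fixed, (1) is a continuous-time generalized conditional gradient method, and $\Gamma$ is its duality gap. The next lemma combines the usual analysis of that method [16] with the monotonicity of $S$ shown in [10, Lemma 8].

**Lemma 2.** *We have $\Gamma=E+[S(\hat x,Q)-S(x,Q)]$. Both terms on the right are nonnegative and nonincreasing in time. For $T\ge2$,*

$$\Gamma(T)\le e^{2-T}E(1).$$

*Proof:* Differentiating in $p^i$ shows that $E^i=U^i(x^i)-U^i(\hat x^i)-p^i(x^i-\hat x^i)$. Summing over $i$ and using $p^T(x-\hat x)=\phi^T(f-\hat f)$ gives the identity. Nonnegativity follows from the definitions. Next,

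$$\dot S=-\sum_i(X^i)'(p^i)\,(\dot p^i)^2\ge0,$$

$$\dot E=(v-\hat f)^T\dot\phi+(\hat f-f)^T\dot\phi=\sum_l\big(g_l(f_l)-\phi_l\big)(v_l-f_l). \tag{4}$$

The last sum equals $-D(f,v)-D(v,f)$, so $\dot E\le-\Gamma\le-E$. As $\Gamma$ is nonincreasing,

$$\Gamma(T)\le\int_{T-1}^T\Gamma\,dt\le E(T-1)\le e^{2-T}E(1).\qquad ■$$

We would like to bound $E(0)$ by a multiple of $\rho(v(0),\hat f)^2$, but no such bound holds. A user with logarithmic utility may be placed on links whose prices are nearly zero, which makes $E^i$ arbitrarily large. We will show that this excess disappears within one unit of time. The reason is that rates can rise only gradually once the routing is fixed.

**Lemma 3.** *For $t>0$, we have $g_l(f_l(t))\le e^{(k_l+1)t}\phi_l(t)/t$.*

*Proof:* Let $0\le s\le t$. Since $\dot p^i\ge-p^i$, we have $p^i(t)\ge e^{s-t}p^i(s)$. By (A2), $x^i(t)\le e^{t-s}x^i(s)$. Hence $g_l(f_l(s))\ge e^{-k_l(t-s)}g_l(f_l(t))$, and

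$$\phi_l(t)\ge\int_0^te^{s-t}g_l(f_l(s))\,ds\ge t\,e^{-(k_l+1)t}g_l(f_l(t)).\qquad ■$$

**Lemma 4.** *With $r=\rho(v(0),\hat f)$, we have $E(1)\le58(d+1)r^2$.*

*Proof:* Put $w^i=\hat x^i\hat p^i$ and $\mu_l=\hat f_l\hat\phi_l$. Let $J$ be the set of links with $\phi_l(0)<\hat\phi_l/4$. Each such link has $k_l\ge1$ and $\hat f_l>0$, and Lemma 1 gives $\mu_l\le4(k_l+1)\rho_l(v(0),\hat f)^2$. Thus

$$\sum_{l\in J}\mu_l\le4(d+1)r^2,\qquad\sum_{l\in J}\frac{\mu_l}{k_l}\le8r^2. \tag{5}$$

At a time $t\in(0,1]$, call user $i$ *bursting* if $x^i>25\hat x^i$, and call link $l$ *cheap* if $\phi_l<\hat\phi_l/12$. The part of $E$ due to bursts is

$$\Psi=\sum_i\Psi^i,\qquad\Psi^i=\int_{p^i}^\infty\big(X^i(s)-25\hat x^i\big)_+\,ds.$$

*Step 1: the size of the bursts.* Every cheap link lies in $J$, because $\phi_l(t)\ge\phi_l(0)/e$. By Lemma 3, it also satisfies $f_l/\hat f_l\le e^2t^{-1/k_l}$.

A bursting user has $p^ix^i\le w^i$ by (A2), so $p^i<\hat p^i/25$. The links that are not cheap contribute at most $12p^i<\hat p^i/2$ to $\hat p^i$. Therefore

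$$w^i\le2\sum_{l\text{ cheap}}R_{li}\hat x^i\hat\phi_l. \tag{6}$$

Summing over the bursting users and using (5),

$$\sum_{i\text{ bursting}}p^ix^i\le8(d+1)r^2. \tag{7}$$

For a bursting user, (A2) gives

$$\Psi^i=\int_{25\hat x^i}^{x^i}\big((U^i)'(\xi)-p^i\big)\,d\xi\le w^i\ln\frac{x^i}{25\hat x^i}.$$

For all other users, $\Psi^i=0$. Apply (6), and then Jensen's inequality with the weights $R_{li}\hat x^i/\hat f_l$, which sum to one over $i$. Since $\ln(1+e^2/25)<1/3$, we obtain

$$\begin{aligned}\Psi(t)&\le2\sum_{l\text{ cheap}}\mu_l\ln\Big(1+\frac{f_l}{25\hat f_l}\Big)\le2\sum_{l\in J}\mu_l\Big(\frac13+\frac1{k_l}\ln\frac1t\Big)\\&\le3(d+1)r^2+16r^2\ln(1/t).\end{aligned} \tag{8}$$

*Step 2: the initial error without the bursts.* We have

$$E^i-\Psi^i=\int_{\hat p^i}^{p^i}\big(\hat x^i-\min\{X^i(s),25\hat x^i\}\big)\,ds.$$

At $s=\beta\hat p^i$, (A2) bounds the absolute value of the integrand by

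$$\hat x^i\,\big|1-\min\{1/\beta,25\}\big|\le6\hat x^i\,\big|1-\beta^{-1/2}\big|.$$

Integration gives $E^i-\Psi^i\le6\hat x^i(\sqrt{p^i}-\sqrt{\hat p^i})^2$. With (3) and Lemma 1,

$$E(0)-\Psi(0)\le7(d+1)r^2. \tag{9}$$

*Step 3: counting the bursts gradually.* Let $\omega(t)=t^{1/(2d)}$ and $V=E-(1-\omega)\Psi$. This function is continuous on $[0,1]$ and continuously differentiable on $(0,1]$. Put

$$h_l=\sum_iR_{li}(x^i-25\hat x^i)_+,$$

so that $0\le h_l\le f_l$ and $\dot\Psi=-h^T\dot\phi$. By (4),

$$\dot V=\sum_{l:\,k_l\ge1}\big(g_l(f_l)-\phi_l\big)\big(v_l-f_l+(1-\omega)h_l\big)+\dot\omega\Psi.$$

We claim that each summand is at most $t^{-1/2}\phi_lh_l$. There are three cases.

- If $f_l\le v_l$, the first factor is nonpositive and the second is nonnegative.
- If $f_l\ge v_l/\omega$, the first factor is nonnegative and the second is at most $v_l-\omega f_l\le0$.
- Otherwise, the first factor lies between 0 and $\omega^{-d}\phi_l=t^{-1/2}\phi_l$, and the second is at most $h_l$.

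By (7), $\phi^Th\le8(d+1)r^2$. Now integrate over $(0,1]$, using (8), (9) and $\int_0^1\dot\omega\ln(1/t)\,dt=2d$. This gives

$$E(1)=V(1)\le(7+16+3)(d+1)r^2+32dr^2\le58(d+1)r^2.\qquad ■$$

## V. A SAFE WAITING TIME

An update moves the equilibrium that the prices are tracking. We show that a large move is always accompanied by a large gain in social value, and that this gain pays for the resulting transient.

**Theorem 5.** *Assume (A1) and (A2). If every gap between updates is at least $\ln(d+1)+8$, then the process (1), (2) converges from every initial state, however ties in (2) are broken.*

*Proof:* Let $\hat x_m$ maximize $S(\cdot,Q_m)$, and let $S_m=S(\hat x_m,Q_m)$. Update $m$ involves the three load vectors

$$f_m^-=HQ_{m-1}y_m,\qquad f_m^+=HQ_my_m,\qquad\hat f_m=HQ_m\hat x_m.$$

These are the loads before the update, the loads planned by the engineer, and the new equilibrium loads. Define the inherited lag, the planned gain, and the further gain available to the users:

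$$\Gamma_m=D(f_m^-,v(t_m)),\qquad A_m=S(y_m,Q_m)-S(y_m,Q_{m-1}),\qquad B_m=S_m-S(y_m,Q_m).$$

Put $Z_m=\Gamma_m+A_m+B_m$.

The vector $f_m^+$ minimizes the total cost over a convex set containing $f_m^-$. So $g(f_m^+)^T(f_m^--f_m^+)\ge0$, which gives $A_m\ge D(f_m^-,f_m^+)$. Concavity of the utilities and optimality of $\hat x_m$ give

$$\sum_i\big(U^i(\hat x_m^i)-U^i(y_m^i)\big)\ge g(\hat f_m)^T(\hat f_m-f_m^+),$$

so $B_m\ge D(f_m^+,\hat f_m)$. Lemma 1 and the triangle inequality along $v(t_m),f_m^-,f_m^+,\hat f_m$ now yield

$$\rho(v(t_m),\hat f_m)^2\le3Z_m. \tag{10}$$

Apply Lemmas 2 and 4 on $[t_m,t_{m+1})$. By the assumption on the gaps,

$$\Gamma_{m+1}\le\eta Z_m,\qquad\eta=174e^{-6}<\tfrac12.$$

The identity in Lemma 2 also gives $S_{m-1}-S(y_m,Q_{m-1})\le\Gamma_m$. Hence

$$S_m-S_{m-1}\ge A_m+B_m-\Gamma_m=Z_m-2\Gamma_m.$$

Summing over $m\le n$, we obtain

$$(1-2\eta)\sum_{m=1}^nZ_m-2\Gamma_1\le S_n-S_0\le\bar S-S_0.$$

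Thus $Z_m\to0$, and $S_m$ is bounded below. In particular, all the pairs $(y_m,Q_m)$ and $(\hat x_m,Q_m)$ lie in one compact superlevel set of $S$.

Let $(y,Q)$ be a limit point of $(y_m,Q_m)$. By (2), $Q$ maximizes $S(y,\cdot)$. Since $B_m\to0$, $y$ maximizes $S(\cdot,Q)$. We now argue as in [10, Theorem 2]. Because $y>0$, the first property says that every user is routed only on its paths of least marginal cost. The second then says that $(U^i)'(y^i)$ equals this least cost. These are the optimality conditions of the concave problem in the path flows, so $S(y,Q)=\bar S$. It follows that $S_m\to\bar S$.

It remains to control the rates just after an update. By (3), (10) and compactness, $x(t_m^+)-\hat x_m\to0$. Hence $S(x(t_m^+),Q_m)\to\bar S$. The social value is nondecreasing between updates, so $S(x(t),Q(t))\to\bar S$. Compactness and the uniqueness of $\bar x$ give $x(t)\to\bar x$. ■

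## VI. A MATCHING LOWER BOUND

Example 1 relied on a very short gap. We now show that long, regular gaps can fail as well.

The mechanism is as follows. A small user that backs off can greatly lower the price of a steep link whose capacity is of order $d$ times its own rate. The engineer then moves a bulk user onto that link. The bulk user bursts, and this adds a price of order $d$ to the path of a second small user. That price takes a time of about $\ln d$ to decay. The second small user therefore backs off in turn, and the roles are exchanged.

**Theorem 6.** *For each $\alpha\ge1$ there is a constant $C_\alpha$ with the following property. For all sufficiently large $d$, there are a network satisfying (A1), with five weighted $\alpha$-fair users, and an initial state, such that the process fails to converge under every schedule whose gaps all lie in*

$$\big[\tfrac12\ln d,\ \ln d-C_\alpha\big].$$

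*At every update, the minimizer in (2) is unique.*

*Proof:* Define constants depending only on $\alpha$:

$$b=16^{-\alpha},\quad\lambda=4\ln(8/b),\quad M=e^{4\lambda},\quad K=M+2,\quad C_\alpha=\ln(64\lambda\,8^\alpha K/b).$$

Let $n=\lfloor d/(8\lambda)\rfloor$ and $c=8n$. All estimates below are for large $d$. We have $\lambda\le d/c\le2\lambda$. Since $8\lambda>e^4$, every permitted gap $T$ satisfies

$$4\cdot8^\alpha K/(bn)\le e^{-T}\le e^{-2}n^{-1/2}. \tag{11}$$

The network has two sides $j=1,2$, and we write $j'=3-j$. Each side has one *trunk* with marginal cost $(f/c)^d$, $n$ *gates* with marginal cost $f/n^2$, and $n$ *fuses* with marginal cost $(f/2)^d$. The users are as follows.

- *Small user $j$* has demand $(K/p)^{1/\alpha}$ and a single path. The path contains a private link of constant marginal cost $K$, trunk $j$, all gates of side $j$, and all fuses of side $j'$. Its rate $x^j$ never exceeds 1.
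- *Bulk user $j$* has demand $\frac n4p^{-1/\alpha}$ and $n+1$ paths. Its $\nu$-th *branch* consists of the $\nu$-th gate, the $\nu$-th fuse and the trunk of side $j$. Its *bypass* is a private link of constant marginal cost $1+1/(2n^2)$.
- The *filler* has demand $Yp^{-1/\alpha}$ and three one-link paths: the two trunks, and a private link of constant marginal cost 1.

We choose $Y\ge6c$ so large that $|p-1|\le4cM/Y$ implies $|p^{-1/\alpha}-1|\le1/(32c)$.

All gates of side $j$ will have a common price $\gamma_j$, and all its fuses a common price $\sigma_j$. Let $\theta_j$ be the price of trunk $j$. Call the state just before an update *$j$-ready* if:

1. on both sides $\theta\le M$, $\gamma\le1/n$ and $\sigma\le n^{-1/2}$;
2. the filler's rate is within $Y/(32c)$ of $Y$;
3. $x^j\le1/8$, $x^{j'}\ge1/2$, $\theta_j\le b/4$, and bulk user $j$ is entirely on its bypass.

Initially, put the bulk users on their bypasses and the filler on its private link. Set $\theta_1=\theta_2=b/4$, $\gamma_1=\gamma_2=\sigma_1=1/n$ and $\sigma_2=n^{-1/2}$. This state is 1-ready. It suffices to show that an update followed by a permitted gap $T$ takes a $j$-ready state to a $j'$-ready state.

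Place the update at time 0. Write $y^j,y^{j'}$ for the measured rates of the small users. Write $nu_0$ for the measured rate of bulk user $j$, so that $u_0\le1/4$.

*Step 1: the engineer's choice.* Split bulk user $j$ equally over its branches, and put bulk user $j'$ on its bypass. Let the filler bring both trunks to load $c$ and send the rest on its private link.

All three paths of the filler then have marginal cost 1. A branch of side $j$ has marginal cost at most $1+3/(8n^2)+(5/8)^d$, which is less than that of the bypass. A branch of side $j'$ has marginal cost greater than $1+y^{j'}/n^2\ge1+1/(2n^2)$. Every user is therefore on paths of least marginal cost, and the routing is optimal.

By strict convexity, all optimal routings have the same gate and trunk loads. The gate loads determine the splits of the bulk users, and the trunk loads then determine that of the filler. So the minimizer is unique. It also preserves the symmetry among the gates and among the fuses.

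*Step 2: upper bounds on the prices.* The filler sends a fraction of at most $4c/Y$ over the trunks. While both trunk prices are at most $M$, its rate therefore stays within $Y/(32c)$ of $Y$. Its flow on each trunk then stays within $1/8$ of the planned amount.

Let $p=\theta_j+\gamma_j+\sigma_j$ be the price seen by bulk user $j$, and let $u=\frac14p^{-1/\alpha}$ be its flow per branch. Up to errors of at most $1/8$, the loads of trunks $j$ and $j'$ are respectively

$$c+(x^j-y^j)+n(u-u_0)\qquad\text{and}\qquad c+(x^{j'}-y^{j'}). \tag{12}$$

The region where $\theta\le M$, $\gamma\le1/n$ and $\sigma\le1$ on both sides is invariant, because the vector field points strictly inward on each face:

- If $\theta_j=M$, then $u\le u_0$, and the trunk's marginal cost is at most $(1+\frac9{8c})^d\le e^{9\lambda/4}<M$.
- If $\gamma_j=1/n$, then $u\le n/4$, and a gate's marginal cost is at most $(1+n/4)/n^2<1/n$.
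- If $\sigma_j=1$, then $u\le1/4$, and a fuse's marginal cost is at most $(5/8)^d<1$.

The same bounds hold on side $j'$, which carries no bulk traffic.

*Step 3: the burst ends by time 1.* Whenever $p\le2^{-\alpha}$, we have $u\ge1/2$. By (12), trunk $j$ then carries at least $c+(n-1)/4\ge65c/64$, so

$$\dot p\ge(65/64)^d-p\ge1.$$

Hence $p\ge2^{-\alpha}$ and $u\le1/2$ throughout $[1,T]$. During that time, each fuse of side $j$ carries at most $3/2$. By (11),

$$\sigma_j(T)\le e^{1-T}+(3/4)^d\le n^{-1/2}.$$

*Step 4: the burst raises the fuse prices.* Let $s\in[0,1]$ be the first time at which $p\ge b$. Before $s$ we have $u>4$. By (12), the load of trunk $j$ divided by $c$ is then at most

$$1+\frac u8+\frac9{64n}\le\frac u2.$$

Each fuse of side $j$ carries at least $u$, so its marginal cost is at least that of the trunk. Thus $\frac d{dt}(\theta_j-\sigma_j)\le-(\theta_j-\sigma_j)$ before $s$, which gives $\theta_j(s)\le\sigma_j(s)+b/4$. It follows that

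$$b\le p(s)\le2\sigma_j(s)+b/4+1/n,$$

and so $\sigma_j(s)\ge b/4$.

Small user $j'$ crosses all $n$ of these fuses. By (11), its price throughout $[1,T]$ is at least $nbe^{-T}/4\ge8^\alpha K$. Therefore $x^{j'}\le1/8$ on $[1,T]$.

*Step 5: the sides exchange roles.* Since $y^{j'}\ge1/2$, (12) shows that trunk $j'$ carries at most $c-1/4$ on $[1,T]$. Its marginal cost there is at most $e^{-d/(4c)}\le b/8$. Hence

$$\theta_{j'}(T)\le b/8+Me^{1-T}\le b/4.$$

The fuses of side $j'$ carry only small user $j$, so

$$\sigma_{j'}(T)\le e^{-T}n^{-1/2}+2^{-d}\le1/n.$$

At time $T$, small user $j$ thus sees a price of at most $K+M+2=2K$, and so $x^j(T)\ge1/2$. Together with Steps 1 to 4, this shows that the state is $j'$-ready.

The measured rate of each small user therefore alternates forever between values at most $1/8$ and at least $1/2$. ■

**Corollary 7.** *There is an absolute constant $C$ such that, for all $d\ge1$,*

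$$\ln d-C\le\tau^*(d)\le\ln(d+1)+8.$$

*Proof:* The upper bound is Theorem 5. For large $d$, the lower bound follows from Theorem 6 with $\alpha=1$ and all gaps equal to $\ln d-C_1$. The finitely many remaining values of $d$ are covered by increasing $C$. ■

**Remark.** Given a large $T$, take $d=\lceil e^{T+C_\alpha}\rceil$ in Theorem 6. Updates with period exactly $T$ then fail on some network. So no single waiting time is safe for all convex link costs.

## VII. CONCLUSION

For polynomial marginal costs with nonnegative coefficients and utilities satisfying (A2), the dual algorithm needs a separation of timescales from traffic engineering, but only a logarithmic one. The worst-case waiting time is $\ln d+O(1)$ price time constants. It does not grow with the size of the network, the number of users, or the spread of the capacities. We have not determined the additive constant. The safe waiting time also remains open for $\alpha$-fair users with $\alpha<1$, and for populations that mix primal and dual users.
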